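\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{The Minimum Expected Compression Ratio of Variable-to-Variable Codes:\\
Asymptotics of the Gain Below the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The realized compression ratio $R_n$ of a variable-to-variable (V2V) length
code is the number of bits spent on $n$ phrases, divided by the number of
source symbols in them. We ask how small $\E\{R_n\}$ can be when the finite
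dictionary and the binary codewords are designed for the given $n$. For every
non-uniform memoryless source on a finite alphabet, the infimum lies below the
entropy for all large $n$, and we determine the gap $\Delta_n$ up to a factor
$1+o(1)$. The formula is a supremum over codes in which a code enters only
through its rate, its mean phrase length and its smallest phrase probability.
It involves one source-independent function, the value of a Brownian stopping
problem, which we bound explicitly to within $18\%$.

We then evaluate the formula. If the source is dyadic, then
$\sqrt n\,\Delta_n\to\kappa\sigma\sqrt{1-p_{\min}}$, where $\sigma^2$ is the
varentropy, $p_{\min}$ is the smallest letter probability, and $\kappa$ is a
universal constant between $0.3466$ and $0.3692$. For every other non-uniform
source, $\Delta_n$ is $o(n^{-1/2})$ and at least of order $n^{-3/5}$. For
almost every source, the order $n^{-3/5}$ is exact up to a logarithmic factor.
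\end{abstract}

\section{Introduction}

\subsection{Objectives and motivation}

A variable-to-variable (V2V) length code cuts the source sequence into words
of a dictionary, called phrases, and replaces each phrase by a binary codeword.
Its rate $\rho$, the mean codeword length over the mean phrase length, is at
least the entropy $H$. Merhav \cite{merhav} recently studied the quantity that
is observed after $n$ phrases: the ratio $R_n=\Lambda_n/\Sigma_n$ of the total
codeword length to the total phrase length. For a given code he found all
integer moments of $R_n$, and the coefficient of $1/n$ in $\E\{R_n\}-\rho$. He
left open the design of a code for a prescribed $n$.

The converse $\rho\ge H$ concerns a ratio of expectations, and it does not
carry over to $\E\{R_n\}$. Let the letters $\mathsf a,\mathsf b,\mathsf c$ have
probabilities $\frac12,\frac14,\frac14$, so that $H=3/2$. The dictionary
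$\{\mathsf a,\mathsf b,\mathsf{ca},\mathsf{cb},\mathsf{cc}\}$ with codeword
lengths $1,2,3,4,4$ has $\rho=H$, but $\E\{R_1\}=23/16$. No bits are saved in
the long run. The parser decides when the ratio is read off, and it can stop
while it is ahead. This raises the question of what takes the place of the
entropy for this criterion. We therefore study the \emph{gain}
\begin{equation}
\label{eq:Delta}
\Delta_n\dfn H-\inf\E\{R_n\},
\end{equation}
where the infimum is over all V2V length codes with a finite dictionary.

Our main result, Theorem~\ref{thm:main}, determines $\Delta_n$ up to a factor
$1+o(1)$ for every non-uniform discrete memoryless source (DMS). In particular,
\begin{equation}
\label{eq:intro}
\frac1{\Delta_n}\quad\text{is of the order of}\quad
\inf_{\text{codes}}\Bigl[\sqrt{n\bar L}+n\bar L(\rho-H)\Bigr],
\end{equation}
where $\bar L$ is the mean phrase length. Theorem~\ref{thm:rates} evaluates the
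formula. The order of $\Delta_n$ always lies between $n^{-3/5}$ and $n^{-1/2}$.
The upper end is attained exactly by the dyadic sources. The lower end is
attained, up to a logarithmic factor, by almost every source. Thus the optimal
gain is far larger than the $O(1/n)$ bias of any fixed code.

The exponent $3/5$ has the following informal explanation. Over $n$ phrases,
the self-information fluctuates by about $\sqrt{n\bar L}$ bits. A few very long
phrases can wait for a favorable fluctuation of that size, which lowers the
ratio by about $1/\sqrt{n\bar L}$. This calls for a small $\bar L$. However,
rounding codeword lengths to integers typically costs about $n/\bar L^2$ bits
in total. The cost equals the fluctuation at $\bar L\approx n^{1/5}$. The main
work is to prove that no other use of the tree does better, whatever the tail
of the phrase length and however it is correlated with the rounding errors.

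\subsection{Related work}

We know of no earlier study of \eqref{eq:Delta}.

\paragraph{The realized compression ratio.}
The closest work is \cite{merhav}, whose integral formula for $\E\{R_n\}$ is
our starting point. Its asymptotic expansions hold for a fixed code and are not
uniform over codes. We replace them by a bound on the integrand that holds for
all codes at once (Lemma~\ref{lem:envelope}).

\paragraph{Optimal stopping of a sample mean.}
Chow and Robbins \cite{chow} studied the problem of stopping a random walk so
as to maximize its expected average. Shepp \cite{shepp} solved the Brownian
version, and Christensen and Fischer \cite{cf} used his solution to bound the
value for sub-Gaussian walks. See \cite{shin} for general bounds on the bias of
stopped sample means. Since $\Sigma_n\ge n$ is a stopping time, arguments of
this kind give $\Delta_n=O(n^{-1/2})$. They ignore two constraints: the parser
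must apply the same rule afresh to each phrase, and codeword lengths are
integers. The first leads to a different Brownian problem, and the second
changes the exponent.

\paragraph{Redundancy of V2V length codes.}
Khodak \cite{khodak} constructed codes with $\rho-H=O(\bar L^{-5/3})$, and
sketched a lower bound of order $\bar L^{-9}(\log\bar L)^{-8}$ for almost all
sources. Bugeaud, Drmota and Szpankowski \cite{bds} made the construction
explicit and extended it; see also the survey \cite{ds}.
Theorem~\ref{thm:main} does not depend on such estimates. To evaluate
\eqref{eq:intro} we need sharper ones, which we prove as an auxiliary lemma.
Its proof keeps Khodak's ideas of ending a phrase when the self-information is
close to an integer and of combining two dictionaries with opposite rounding
errors.

\paragraph{Other ways of going below the entropy.}
One-to-one codes for a single block can have expected length below the entropy
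\cite{sv,kv}, because they need not satisfy Kraft's inequality. All codes in
this paper satisfy it.

\section{System model and background}
\label{sec:background}

\subsection{Source model and notation}

Let $X_1,X_2,\dots$ be a DMS on an alphabet of size $\alpha\ge2$, with positive
letter probabilities $P(x)$, the extreme ones being $p_{\min}$ and $p_{\max}$.
For a string $w$, let $P(w)$ be its probability and
$\imath(w)\dfn-\log_2P(w)$. Put $X^k\dfn(X_1,\dots,X_k)$ and
\[
H\dfn\E\{\imath(X_1)\},\qquad \sigma^2\dfn\Var\{\imath(X_1)\},\qquad
S_k\dfn kH-\imath(X^k).
\]
Thus $S_k$ is a centered random walk, with steps bounded in absolute value by
a constant $b$. We assume that the source is non-uniform, i.e., $\sigma>0$,
except in Remark~\ref{rem:uniform}. The source is \emph{dyadic} if every
$\imath(x)$ is an integer.

A \emph{code} consists of a finite dictionary, which is the set of leaves of a
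complete $\alpha$-ary tree of depth at least one, and of integer codeword
lengths $\ell(y)$ with $\sum_y2^{-\ell(y)}\le1$. These are exactly the length
functions of binary uniquely decodable codes. The \emph{Kraft mass} of a set of
leaves is its contribution to this sum. Let $Y$ be the first phrase, $L$ its
length, and $\delta\dfn\ell(Y)-\imath(Y)$. We use three parameters of a code:
\[
\bar L\dfn\E\{L\},\qquad d\dfn\E\{\delta\}=\bar L(\rho-H)\ge0,\qquad
q\dfn\min_yP(y)\le\tfrac12 .
\]
We call $d$ the redundancy per phrase. The \emph{Shannon lengths}
$\lceil\imath(y)\rceil$ give $d\le1$ on any dictionary. Hence
\begin{equation}
\label{eq:W}
W_n\dfn\inf_{\text{codes}}\Bigl[\sqrt{n\bar L}+nd\Bigr]
\qquad\text{satisfies}\qquad\sqrt n\le W_n\le2n .
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line
and, unless stated otherwise, depend only on the source. We write $U\asymp V$
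if $cV\le U\le CV$, and $\E\{U;G\}$ for the expectation of $U$ restricted to
the event $G$.

Kraft's inequality reads $\E\{2^{-\delta}\}\le1$. Combining it with
$\delta\ln2\ge1-2^{-\delta}$ and with $-\delta\le\log_2n+2^{-\delta}/n$,
respectively, we obtain
\begin{align}
\E\{\delta;G\}&\ge-2\Pr\{G^c\}&&\text{for every event }G,\label{eq:k1}\\
\E\{\delta U\}&\ge-\E\{U\}\log_2n-1/n&&\text{for every random variable }U\in[0,1].
\label{eq:k2}
\end{align}

\subsection{The integral formula}

Let $\mu_0(t)\dfn\E\{e^{-tL}\}$ and $\psi(t)\dfn n[1-\mu_0(t)]$. The phrases
are i.i.d., $HL-\ell(Y)=S_L-\delta$, and
$1/\Sigma_n=\int_0^\infty e^{-t\Sigma_n}\dif t$. Therefore
\begin{equation}
\label{eq:integral}
H-\E\{R_n\}=\int_0^\infty n\,\E\{(S_L-\delta)e^{-tL}\}\,[\mu_0(t)]^{n-1}\dif t ,
\end{equation}
which is the centered form of \cite[Theorem~3.1]{merhav}.

By Hoeffding's lemma, $\exp(\theta S_k-tk)$ is a supermartingale for
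$\theta=\pm\sqrt{2t}/b$. Since $e^z\ge1+z$, stopping it at $L$ gives
$\mu_0(t)+\theta\,\E\{S_Le^{-tL}\}\le1$, that is,
\begin{equation}
\label{eq:wald}
n\,|\E\{S_Le^{-tL}\}|\le b\,\psi(t)/\sqrt{2t}.
\end{equation}
For $s>0$, put $\pi_s\dfn\Pr\{L>s\}$ and $\bar\delta_s\dfn\E\{\delta;L\le s\}$.
By \eqref{eq:k1}, $\bar\delta_s\ge-2\pi_s$. Since
$e^{-tL}=\int_L^\infty te^{-ts}\dif s$, we have
\begin{equation}
\label{eq:layers}
\psi(t)=n\int_0^\infty te^{-ts}\pi_s\,\dif s,\qquad
n\,\E\{\delta e^{-tL}\}=n\int_0^\infty te^{-ts}\bar\delta_s\,\dif s\ge-2\psi(t).
\end{equation}

\subsection{Grafting and truncation}

To \emph{graft} a code with parameters $\bar L',d'$ on a set $G$ of leaves of
another code is to replace each $y\in G$ by all the strings $yy'$, where $y'$
is a phrase of the grafted code, and to add the two codeword lengths. Kraft's
inequality is preserved, $\bar L$ grows by $P(G)\bar L'$, and $d$ grows by
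$P(G)d'$.

To \emph{truncate} a code at an integer depth $m\ge1$ is to turn the internal
nodes of depth $m$ into leaves and then to choose optimal codeword lengths.
Let $d_m$ be the redundancy per phrase of the truncated code. Part (b) below
bounds it in terms of the short phrases, even if these use nearly all the
Kraft mass.

\begin{lemma}[Truncation]
\label{lem:trunc}
(a) $d_m\le d+\pi_m$. This also holds for a countable dictionary with
$L<\infty$ a.s., $\E\{|\delta|\}<\infty$ and $\E\{2^{-\delta}\}\le1$.\\
(b) For $0<\eta\le1$, we have $d_m\le(1+\eta)\bar\delta_m+C\pi_m/\eta$.
\end{lemma}

\begin{proof}
We may assume that $\pi\dfn\pi_m>0$. If Kraft mass $z>0$ is available for the
new leaves $w$, we can give them the lengths
$\lceil\imath(w)+\log_2(\pi/z)\rceil$. They then contribute at most
$\pi[1+\log_2(\pi/z)]$ to the redundancy. Also, if a set $G$ of old leaves has
probability $p$ and Kraft mass $z_G$, Jensen's inequality gives
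\begin{equation}
\label{eq:jensen}
p\log_2(p/z_G)\le\E\{\delta;G\}.
\end{equation}
Part (a) follows on taking $G=\{L>m\}$ and $z=z_G$.

If $\pi>\eta/2$, part (b) follows from $d_m\le1$ and $\bar\delta_m\ge-2\pi$.
Otherwise, take any new leaf and let $v$ be its longest prefix with
$P(v)\ge2\pi/\eta$. This is a proper prefix, so $P(v)<2\pi/(\eta p_{\min})$.
Let $G$ be the set of old leaves of length at most $m$ that extend $v$. Its
probability $p$ is at least $P(v)-\pi$, so $\pi/\eta\le p\le C\pi/\eta$. Add one
bit to each codeword in $G$, which frees Kraft mass $z_G/2$. By
\eqref{eq:jensen} and $\pi\le p$,
\[
d_m\le\bar\delta_m+p+2\pi+\frac{\pi}{p}\,\E\{\delta;G\}.
\]
Applying \eqref{eq:k1} to $\{L\le m\}\setminus G$ gives
$\E\{\delta;G\}\le\bar\delta_m+2(p+\pi)$. The right-hand side is nonnegative
and $\pi/p\le\eta$, so $d_m\le(1+\eta)\bar\delta_m+3p+4\pi$.
\end{proof}

\subsection{Notation summary}

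\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & First defined\\
\midrule
$\Delta_n$ & largest gain below the entropy & \eqref{eq:Delta}\\
$S_k$, $\sigma^2$ & $kH-\imath(X^k)$, variance of one step & \S\ref{sec:background}\\
$\delta$, $d$ & $\ell(Y)-\imath(Y)$, its mean & \S\ref{sec:background}\\
$\bar L$, $q$ & mean phrase length, smallest phrase probability & \S\ref{sec:background}\\
$\pi_s$, $\bar\delta_s$, $d_m$ & $\Pr\{L>s\}$, $\E\{\delta;L\le s\}$, redundancy after truncation & \S\ref{sec:background}\\
$\mu_0$, $\psi$ & $\E\{e^{-tL}\}$, $n(1-\mu_0)$ & \S\ref{sec:background}\\
$W=W_n$ & infimum of $\sqrt{n\bar L}+nd$ & \eqref{eq:W}\\
$\Psi,\beta,J$ & transforms and value of a Brownian rule & \S\ref{sec:brownian}\\
$F,K$ & optimal Brownian values & \S\ref{sec:brownian}\\
$f_n$ & rescaled integrand of \eqref{eq:integral} & \eqref{eq:fn}\\
\bottomrule
\end{tabular}
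\end{center}

\section{The minimum expected compression ratio}
\label{sec:main}

We first introduce the limiting problem (Section~\ref{sec:brownian}) and state
the formula (Section~\ref{sec:formula}). After two estimates on the integrand
of \eqref{eq:integral} (Section~\ref{sec:estimates}), we prove the converse
part (Section~\ref{sec:converse}) and the direct part
(Section~\ref{sec:direct}).

\subsection{A Brownian stopping problem}
\label{sec:brownian}

Let $B$ be a standard Brownian motion. A \emph{rule} is a pair
$(\lambda,\tau)$, where $\lambda>0$ and $\tau$ is an integrable stopping time
of $B$, which may use independent randomness available at time zero. Take a
Poisson$(\lambda)$ number of independent copies $(\tau_i,B^{(i)}_{\tau_i})$ of
$(\tau,B_\tau)$. For $a>0$ and $x\ge0$, the value of the rule is
\begin{equation}
\label{eq:J}
J(a,x)\dfn\E\left\{\frac{\sum_iB^{(i)}_{\tau_i}-x}{a+\sum_i\tau_i}\right\}
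=\int_0^\infty[\beta(u)-x]\,e^{-au-\Psi(u)}\dif u,
\end{equation}
where $\Psi(u)\dfn\lambda\E\{1-e^{-u\tau}\}$ and
$\beta(u)\dfn\lambda\E\{B_\tau e^{-u\tau}\}$. The copies will represent the
rare long phrases, while $a$ and $x$ will represent the total length and the
total redundancy of the other phrases. Define
\[
F(a,x)\dfn\sup_{\text{rules}}J(a,x),\qquad K(x)\dfn F(1,x),\qquad\kappa\dfn K(0).
\]
The argument for \eqref{eq:wald} gives
\begin{equation}
\label{eq:beta}
|\beta(u)|\le\Psi(u)/\sqrt{2u}.
\end{equation}
So, for every rule, the integrand in \eqref{eq:J} is at most
$(u^{-1/2}+x)e^{-au}$ in absolute value. Pointwise convergence of $\Psi$ and
$\beta$ therefore implies convergence of $J$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and let
\[
M(x)\dfn\frac{1-\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-\theta x-\theta^2/2}\dif\theta,
\qquad c_0\dfn\max_z\frac{z\varphi(z)}{\Phi(z)}=0.29452\ldots
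\]

\begin{proposition}[The Brownian value]
\label{prop:F}
(a) $F$ is nonincreasing in each variable, and $F(s^2a,sx)=F(a,x)/s$ for $s>0$.\\
(b) $\frac14M(x)\le K(x)\le c_0M(x)$, and $0.3466<\kappa<0.3692$. In particular,
$F(a,x)\asymp1/(\sqrt a+x)$.\\
(c) $F$ is continuous, and $F(a,x)\le F(a+h,x)+Ch/(\sqrt a+x)^3$ for $h>0$.
\end{proposition}

\begin{proof}
(a) The identity is Brownian scaling, and monotonicity in $x$ is clear. Two
rules can be merged by randomization so that their functions $\Psi$ and
$\beta$ add. Merging a rule with the deterministic rule $(\lambda',h/\lambda')$
leaves $\beta$ unchanged and, as $\lambda'\to\infty$, adds $hu$ to $\Psi(u)$.
Hence $F(a,x)\ge F(a+h,x)$.

(b) For the upper bound we use the majorant from Shepp's solution
\cite{shepp}. By the definition of $c_0$, applied with $z=y/\sqrt s$,
\[
\frac ys\le c_0\int_0^\infty e^{\theta y-\theta^2s/2}\dif\theta
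\qquad(s>0,\ y\in\mathbb R).
\]
Substitute $y=\sum_iB^{(i)}_{\tau_i}-x$ and $s=1+\sum_i\tau_i$. Since
$\E\{e^{\theta B_\tau-\theta^2\tau/2}\}\le1$, we get $K(x)\le c_0M(x)$.

For the lower bound, fix $y>x$ and let $\tau$ be the first passage time to
level $y/\lambda$, capped at $T$. Letting $T\to\infty$ and then
$\lambda\to\infty$ gives $\Psi(u)\to y\sqrt{2u}$ and $\beta(u)\to y$. Thus
\[
K(x)\ge(y-x)\int_0^\infty e^{-u-y\sqrt{2u}}\dif u=-(y-x)M'(y)=(y-x)[1-yM(y)].
\]
At $x=0$ and $y=1.2$ this exceeds $0.3466$, while $c_0M(0)<0.3692$. The
function $g=1/M$ is increasing, unbounded and convex \cite{sampford}. Choose
$y$ with $g(y)=2g(x)$. The lower bound is then
$(y-x)g'(y)/g(y)^2\ge[g(y)-g(x)]/g(y)^2=M(x)/4$. Finally,
$M(x)\asymp1/(1+x)$.

(c) Using \eqref{eq:beta} and maximizing over the value of $\Psi(u)$, we see
that the integrand in \eqref{eq:J} is at most $u^{-1/2}e^{-au-x\sqrt{2u}}$.
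Hence
\[
J(a,x)-J(a+h,x)\le h\int_0^\infty\sqrt u\,e^{-au-x\sqrt{2u}}\dif u
\le\frac{Ch}{(\sqrt a+x)^3}.
\]
Continuity follows from this, from (a), and from
$|F(a,x)-F(a,x')|\le|x-x'|/a$.
\end{proof}

\subsection{The asymptotic formula}
\label{sec:formula}

\begin{theorem}
\label{thm:main}
For a non-uniform DMS, let
\begin{equation}
\label{eq:Gamma}
\Gamma_n\dfn\sup_{\text{codes}}\ \frac{\sigma}{\sqrt{n\tilde L}}\,
K\!\left(\frac{(\rho-H)\sqrt{n\tilde L}}{\sigma}\right),
\qquad\text{where }\ \tilde L\dfn\frac{\bar L}{1-q}.
\end{equation}
Then $\Gamma_n\asymp1/W_n$, and
\[
\lim_{n\to\infty}\frac{\Delta_n}{\Gamma_n}=1 .
\]
\end{theorem}

A code that nearly attains \eqref{eq:Gamma} need not itself have a small
$\E\{R_n\}$. It is the base on which long phrases are grafted in
Section~\ref{sec:direct}. The factor $1/(1-q)$ is the price of growing, from
its least likely leaf, a branch that is rarely reached.

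For the rest of this section we write $W=W_n$. By
Proposition~\ref{prop:F}(a), for every $s>0$,
\begin{equation}
\label{eq:scaled}
sW\Gamma_n=\sup_{\text{codes}}\ \sigma F\left(\frac{n\bar L}{(1-q)s^2W^2},\
\frac{nd}{(1-q)\sigma sW}\right).
\end{equation}
Proposition~\ref{prop:F}(b) and $q\le1/2$ now give $W\Gamma_n\asymp1$. It
remains to prove that $W(\Delta_n-\Gamma_n)\to0$.

\subsection{Two estimates on the integrand}
\label{sec:estimates}

Throughout, $t=u/W^2$, and $\psi,\mu_0$ stand for $\psi(t),\mu_0(t)$. Formula
\eqref{eq:integral} becomes
\begin{equation}
\label{eq:fn}
W(H-\E\{R_n\})=\int_0^\infty f_n(u)\dif u,\qquad
f_n(u)\dfn\frac nW\,\E\{(S_L-\delta)e^{-tL}\}\,\mu_0^{n-1}.
\end{equation}
We take $n\ge2$, so that $\mu_0^{n-1}\le e^{-\psi/2}$.

\begin{lemma}[Uniform envelope]
\label{lem:envelope}
For every code, every $n\ge2$ and every $u>0$,
\[
f_n(u)\le Cu^{-1/2}e^{-c\sqrt u}.
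\]
\end{lemma}

\begin{proof}
For $s\ge1$, the code truncated at depth $\lfloor s\rfloor$ is a competitor in
\eqref{eq:W}. Lemma~\ref{lem:trunc}(b) with $\eta=1$ therefore gives
\[
2n\bar\delta_s\ge W-\sqrt{n\,\E\{\min(L,s)\}}-Cn\pi_s .
\]
For $s<1$ we have $\bar\delta_s=0$. Integrate against $te^{-ts}\dif s$. Since
$n\int_0^\infty te^{-ts}\E\{\min(L,s)\}\dif s=\psi/t$, Jensen's inequality and
\eqref{eq:layers} give
\[
2n\,\E\{\delta e^{-tL}\}\ge We^{-t}-\sqrt{\psi/t}-C\psi .
\]
If $t\le1$, this and \eqref{eq:wald} yield
\[
f_n(u)\le\left[\frac{C(1+\psi)}{\sqrt u}-\frac16\right]\mu_0^{n-1}.
\]
The bracket is positive only if $1+\psi\ge c\sqrt u$, and the claim follows from
$(1+\psi)e^{-\psi/2}\le Ce^{-(1+\psi)/4}$.

If $t>1$, we use \eqref{eq:wald}, \eqref{eq:layers}, $\psi\le n$ and
$\mu_0\le e^{-t}$. They give
$f_n(u)\le C(n/W)e^{-nt/2}\le Cu^{-1/2}nt\,e^{-nt/2}$. This suffices, because
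$nt\ge\sqrt u/2$ by \eqref{eq:W}.
\end{proof}

Next we split a phrase into a head and a tail, at the intermediate scale
\[
m\dfn\lceil W^{3/2}\rceil .
\]
In the pointwise estimates below, $u$ is fixed and $n\to\infty$, so $tm\to0$.
The $o(\cdot)$ and $O(\cdot)$ terms in the next lemma and in
Section~\ref{sec:converse} are uniform over codes.

\begin{lemma}[The head of a phrase]
\label{lem:head}
Let $L'\le\min(L,2m)$ be a stopping time of the source, and let $N\dfn L-L'$.
Then
\begin{align}
\psi&=(1+o(1))\left[\frac{n\E\{L'\}}{W^2}\,u+n\,\E\{1-e^{-tN}\}\right],
\label{eq:head1}\\
\frac nW\,\E\{S_{L'}e^{-tL}\}&=o(1)(1+\psi).\label{eq:head2}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from
$1-e^{-tL}=(1-e^{-tL'})+e^{-tL'}(1-e^{-tN})$ and $tL'\le2tm\to0$. For the
second, $\E\{S_{L'}\}=0$, and so Azuma's inequality gives
\[
n|\E\{S_{L'}e^{-tL}\}|=n|\E\{S_{L'}(1-e^{-tL})\}|
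\le W^{7/8}\psi+4bmn\exp\left(-\frac{W^{7/4}}{4b^2m}\right).
\]
The last term tends to zero, since $n\le W^2$.
\end{proof}

\subsection{The converse part}
\label{sec:converse}

Fix $0<\eta\le1$ and take an arbitrary code for each $n$. Let
$L'=\min(L,m)$, $N=L-L'$ and $V=S_L-S_{L'}$, and put
\[
a_n\dfn\frac{n\E\{L'\}}{W^2},\qquad
x_n\dfn\min\left\{\frac{nd_m}{(1+\eta)\sigma W},\ \frac1\eta\right\}.
\]
Since $\psi\ge n\pi_m(1-e^{-tm})$, we have, for fixed $u$,
\begin{equation}
\label{eq:few}
n\pi_m=O(W^{1/2})\,\psi .
\end{equation}

\paragraph{The tails form a Brownian rule.}
Let $S'_k\dfn S_{m+k}-S_m$. By the Skorokhod embedding
\cite[Ch.~14]{kallenberg}, we may realize $S'_k=\sigma B_{T_k}$, where
$0=T_0\le T_1\le\cdots$ are stopping times with i.i.d.\ increments of mean one.
Each increment is the exit time from a randomly chosen subinterval of
$[-b/\sigma,b/\sigma]$, so it has all moments. The letter $X_{m+k}$ is drawn
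from its conditional law given $S'_k-S'_{k-1}$. The auxiliary randomness, and
an independent string $X^m$, are made available at time zero. Then $T_N$ is an
integrable randomized stopping time, and $V=\sigma B_{T_N}$.

Consider the rule $(n,T_N/W^2)$ for the Brownian motion $B_{W^2s}/W$. Call its
value $J_n$. Its transforms are
\[
\Psi_n(u)=n\,\E\{1-e^{-tT_N}\},\qquad
\sigma\beta_n(u)=\frac nW\,\E\{Ve^{-tT_N}\}.
\]
We show in Appendix~A that, for $0<t\le1$,
\begin{equation}
\label{eq:clock}
\E\Bigl\{\sup_{k\ge0}\,(1+\sqrt t\,|S'_k|)\,|e^{-tT_k}-e^{-tk}|\Bigr\}\le C\sqrt t .
\end{equation}
The supremum is independent of the event $\{L>m\}$, outside which $T_N=N=0$.
Replacing $T_N$ by $N$ therefore changes both $\Psi_n(u)$ and $\beta_n(u)$ by
$O(n\pi_m/W)$, which is $o(1)\psi$ by \eqref{eq:few}. Now \eqref{eq:head1} gives
\begin{equation}
\label{eq:c1}
a_nu+\Psi_n(u)=(1+o(1))\,\psi ,
\end{equation}
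and hence $\beta_n(u)=O(\psi)$ by \eqref{eq:beta}. Since
$Ve^{-tL}=e^{-tm}Ve^{-tN}$, \eqref{eq:head2} gives
\begin{equation}
\label{eq:c2}
\frac nW\,\E\{S_Le^{-tL}\}=\sigma\beta_n(u)+o(1)(1+\psi).
\end{equation}

\paragraph{The redundancy term.}
For $s\ge m$, \eqref{eq:k2} and Lemma~\ref{lem:trunc}(b) give
\[
\bar\delta_s\ge\bar\delta_m-\pi_m\log_2n-\frac1n
\ge\frac{d_m}{1+\eta}-\pi_m\left(\frac C\eta+\log_2n\right)-\frac1n .
\]
For $s<m$ we use $\bar\delta_s\ge-2\pi_s$. Substituting in \eqref{eq:layers},
and using \eqref{eq:few} and $\log n=o(W^{1/2})$, we obtain
\begin{equation}
\label{eq:c3}
\frac nW\,\E\{\delta e^{-tL}\}\ge\sigma x_n-o(1)(1+\psi).
\end{equation}

\paragraph{Passing to the limit.}
Let $g_n(u)\dfn\sigma[\beta_n(u)-x_n]e^{-a_nu-\Psi_n(u)}$. Uniformly in
$0\le\psi\le n$,
\[
(1+\psi)\,\bigl|(1-\psi/n)^{n-1}-e^{-(1+o(1))\psi}\bigr|\to0,
\]
because the difference tends to zero uniformly on bounded sets and both terms
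are eventually at most $e^{-\psi/2}$. Thus \eqref{eq:c1}--\eqref{eq:c3} imply
$\limsup_n[f_n(u)-g_n(u)]\le0$ for every $u$. Moreover,
$|g_n(u)|\le\sigma(u^{-1/2}+1/\eta)$. Together with Lemma~\ref{lem:envelope},
this allows us to apply the reverse Fatou lemma to $(f_n-g_n)e^{-\eta u}$.
Lemma~\ref{lem:envelope} also gives
$\int_0^\infty f_n(u)(1-e^{-\eta u})\dif u\le C\eta$. Therefore
\begin{equation}
\label{eq:c4}
W(H-\E\{R_n\})\le\sigma J_n(a_n+\eta,x_n)+C\eta+o(1).
\end{equation}

There are three cases. If $\pi_m=0$, then $\beta_n=0$ and $J_n\le0$. If
$x_n=1/\eta$, then $J_n\le C\eta$ by Proposition~\ref{prop:F}(b). Otherwise the
truncated code has a leaf of length $m$, so its smallest phrase probability
$q$ is at most $p_{\max}^m=o(1)$. Put $s=(1+\eta)/(1-q)$, so that
$(1-q)s^2\ge1$. Monotonicity of $F$, and \eqref{eq:scaled} applied to the
truncated code, give
\[
\sigma J_n(a_n+\eta,x_n)\le\sigma F\left(\frac{a_n}{(1-q)s^2},x_n\right)\le sW\Gamma_n .
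\]
In all three cases, the right-hand side of \eqref{eq:c4} is at most
$W\Gamma_n+C\eta+o(1)$. The codes and $\eta$ were arbitrary, so
$\limsup_nW(\Delta_n-\Gamma_n)\le0$.

\subsection{The direct part}
\label{sec:direct}

For each $n$, choose a base code such that
\[
a_n\dfn\frac{n\bar L}{(1-q)W^2}\quad\text{and}\quad
x_n\dfn\frac{nd}{(1-q)\sigma W}\quad\text{satisfy}\quad
\sigma F(a_n,x_n)=W\Gamma_n-o(1).
\]
Then $\sqrt{a_n}+x_n\asymp1$. Pass to a subsequence that attains
$\liminf_nW(\Delta_n-\Gamma_n)$ and along which $(a_n,x_n)\to(a,x)$. Fix
$\eta>0$ and let $a'\dfn a+\eta$. By Proposition~\ref{prop:F}(c),
\begin{equation}
\label{eq:d0}
\limsup_nW\Gamma_n\le\sigma F(a',x)+C\eta .
\end{equation}
By a discretization given in Appendix~A, there are a rule $(\lambda,\tau)$ with
$J(a',x)\ge F(a',x)-\eta$ and non-randomized stopping times $N_n$ of the
source such that
\begin{equation}
\label{eq:realize}
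1\le N_n\le O(W^2),\qquad
\left(\frac{N_n}{W^2},\frac{S_{N_n}}{\sigma W}\right)\to(\tau,B_\tau)
\quad\text{in distribution}.
\end{equation}
In the construction and its evaluation, constants may depend on $\eta$ and on
this rule.

\paragraph{The construction.}
For large $n$, modify the base code in four steps.
\begin{enumerate}
\item[1)] \emph{Grow a rare branch.} Let $y_0$ be a phrase of probability $q$,
and let $v$ be the shortest prefix of $y_0y_0y_0\cdots$ with $P(v)\le n^{-1/4}$.
Then $P(v)\ge p_{\min}n^{-1/4}$, and $v$ has length $O(\log n)$. Graft the base
code on $y_0$, then on $y_0y_0$, and so on, until $v$ is an internal node. This
multiplies $\bar L$ and $d$ by at most $1/(1-q)$. Next, graft the base code
$O(\log n)$ times in succession on all the leaves below $v$, so that each of
them has probability at most $n^{-2}$. This adds $o(\bar L)$ to the mean length
and $o(1)d$ to the redundancy.

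\item[2)] \emph{Truncate at depth $m$.} By Markov's inequality and
Lemma~\ref{lem:trunc}(a), the redundancy grows by at most $O(W^{1/2}/n)$. The
mean length $D$ now satisfies $\limsup_n nD/W^2\le a$. The leaves below $v$
still have total probability $P(v)$, and each has probability at most $n^{-2}$.

\item[3)] \emph{Adjust the mean length.} The number $(a'W^2/n-D)/m$ is positive
and is $O(W^{1/2}/n)=o(P(v))$. Choose a set $G_1$ of leaves below $v$ whose
probability is within $n^{-2}$ of it. On $G_1$, graft the dictionary of all
strings of length $m$, with Shannon lengths. The resulting phrase length $L'$
satisfies $L'\le2m$ and $n\E\{L'\}/W^2\to a'$.

\item[4)] \emph{Add the long phrases.} Among the leaves below $v$ that were not
used in step 3, choose a set $G_2$ with $|P(G_2)-\lambda/n|\le n^{-2}$. On
$G_2$, graft the dictionary defined by $N_n$, with Shannon lengths.
\end{enumerate}
Steps 3 and 4 add at most $P(G_1)+P(G_2)=o(W/n)$ to the redundancy. So the
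final redundancy per phrase $d^\circ$ satisfies
$\limsup_nnd^\circ/(\sigma W)\le x$.

\paragraph{Evaluation.}
From now on $L,\delta,\psi,f_n$ refer to the final code. Fix $u$. By
\eqref{eq:head1} and \eqref{eq:realize}, $\psi\to a'u+\Psi(u)$. The variables
$S_{N_n}/W$ are bounded in $L^2$, so
\[
\frac nW\,\E\{(S_L-S_{L'})e^{-tL}\}
=n\,\E\{e^{-tL'};G_2\}\cdot\frac{\E\{S_{N_n}e^{-tN_n}\}}{W}\to\sigma\beta(u).
\]
Applying \eqref{eq:k2} with $U=1-e^{-tL}$ gives
\begin{equation}
\label{eq:d1}
n\,\E\{\delta e^{-tL}\}\le nd^\circ+\psi\log_2n+1 .
\end{equation}
Together with \eqref{eq:head2}, these relations show that
\[
\liminf_nf_n(u)\ge\sigma[\beta(u)-x]\,e^{-a'u-\Psi(u)} .
\]

To integrate this, we need an integrable lower bound. By \eqref{eq:wald} and
\eqref{eq:d1}, for all $u$,
\[
f_n(u)\ge-C(1+u^{-1/2})(1+\psi)\mu_0^{n-1}\ge-C(1+u^{-1/2})\mu_0^{n/4}.
\]
We claim that $\mu_0^n\le\exp(-cu^{1/4})$ for $u\ge1$. If $t\le1/(2m)$, then
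$\psi\ge nt\E\{L'\}/2\ge cu$. If $1/(2m)<t\le1$, then
$\psi\ge\psi(1/(2m))\ge cW^{1/2}\ge cu^{1/4}$. In both cases we use
$\mu_0^n\le e^{-\psi}$. If $t>1$, then $\mu_0^n\le e^{-nt}\le e^{-\sqrt u/2}$.

Fatou's lemma now gives
$\liminf_nW\Delta_n\ge\sigma J(a',x)\ge\sigma F(a',x)-\sigma\eta$. Comparing
with \eqref{eq:d0} and letting $\eta\to0$, we get
$\liminf_nW(\Delta_n-\Gamma_n)\ge0$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section{The decay rate of the gain}
\label{sec:rates}

Below, ``almost every'' refers to Lebesgue measure on the probability simplex,
for any fixed $\alpha\ge2$.

\begin{theorem}
\label{thm:rates}
Consider a non-uniform DMS.
\begin{enumerate}
\item[(a)] If the source is dyadic, then
$\lim_n\sqrt n\,\Delta_n=\kappa\sigma\sqrt{1-p_{\min}}$.
\item[(b)] If the source is not dyadic, then $\lim_n\sqrt n\,\Delta_n=0$.
\item[(c)] In either case, $\liminf_nn^{3/5}\Delta_n>0$.
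\item[(d)] For almost every source, $\liminf_nn^{3/5}\Delta_n<\infty$, and for
every $\gamma>0$,
\[
\Delta_n=O\bigl(n^{-3/5}(\log n)^{2/5+\gamma}\bigr).
\]
\end{enumerate}
\end{theorem}

The proof uses the following estimates on the cost of integer codeword lengths,
which are proved in Appendix~B. For $D\ge1$, let $d^*(D)$ be the infimum of $d$
over all codes with $\bar L\le D$.

\begin{lemma}[The cost of rounding]
\label{lem:rounding}
(i) For every DMS and every $D\ge1$, $d^*(D)\le CD^{-2}$.\\
(ii) For every non-dyadic DMS and every $D\ge1$, $d^*(D)>0$.\\
(iii) For almost every DMS, $\limsup_{i\to\infty}4^id^*(2^i)>0$, and for every
$\gamma>0$ we have $d^*(D)\ge D^{-2}(\log D)^{-2-\gamma}$ when $D$ is large.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) The mean length $\bar L$ is the sum of the probabilities of the internal
nodes. Along the path from the root to the least likely leaf, the probability
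falls from $1$ to $q$, and the step out of a node $v$ loses at most
$(1-p_{\min})P(v)$. Hence $\tilde L\ge1/(1-p_{\min})$ for every code. For a
dyadic source, the letter-by-letter Shannon code attains this bound with
$\rho=H$. So $\Gamma_n=\kappa\sigma\sqrt{(1-p_{\min})/n}$, and
Theorem~\ref{thm:main} applies.

For the other parts we use $\Delta_n\asymp1/W_n$, valid for large $n$, and
\[
\min\{\sqrt{nD},\,nd^*(D)\}\le W_n\le\sqrt{nD}+nd^*(D)\qquad(D\ge1).
\]
By Lemma~\ref{lem:rounding}(ii), $\liminf_nW_n/\sqrt n\ge\sqrt D$ for every
$D$, which proves (b). Part (c) follows from (i) with $D=n^{1/5}$. The first
claim of (d) follows from (iii) with $D=2^i$ and $n=D^5$. For the second, take
$D=n^{1/5}(\log n)^{-2(2+\gamma)/5}$. Then (iii) gives
$W_n\ge n^{3/5}(\log n)^{-(2+\gamma)/5}$ for large $n$.
\end{proof}

\begin{example}
For the source $(\frac12,\frac14,\frac14)$ of the Introduction, $\sigma=1/2$ and
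$p_{\min}=1/4$. For all large $n$,
\[
1.5-\frac{0.160}{\sqrt n}\le\inf\E\{R_n\}\le1.5-\frac{0.150}{\sqrt n}.
\]
For almost every source on three letters, however close to this one, the gain
is $n^{-3/5+o(1)}$.
\end{example}

\begin{remark}[Uniform sources]
\label{rem:uniform}
The assumption $\sigma>0$ cannot be dropped. For a uniform source $S_k\equiv0$.
If $\delta_i$ is the value of $\delta$ for the $i$-th phrase, then
$H-R_n=-\sum_i\delta_i/\Sigma_n\le2^{-\sum_i\delta_i}/n$. Kraft's inequality
now gives $\Delta_n\le1/n$.
\end{remark}

\begin{remark}
The paper \cite{bds} also states, for almost all sources, an upper bound on the
redundancy whose exponent grows with the alphabet size. For large alphabets
such a bound is incompatible with Lemma~\ref{lem:rounding}(iii). We make no use
of it, and Appendix~B gives our argument in full.
\end{remark}

\section{Comparison with restricted families of codes}

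A positive gain requires both lengths to vary. For a fixed-to-variable length
code, $\E\{R_n\}=\rho\ge H$. For a variable-to-fixed length code, Jensen's
inequality gives $\E\{R_n\}=n\ell\,\E\{1/\Sigma_n\}\ge\rho\ge H$.

The code must also change with $n$. A fixed V2V length code has
$\E\{R_n\}=\rho+O(1/n)$ \cite{merhav}, so its gain is at most $O(1/n)$. For a
non-dyadic source, its gain is eventually negative, by
Lemma~\ref{lem:rounding}(ii).

The codes of Section~\ref{sec:direct} have two length scales. The ordinary
phrases have mean length of order $W_n^2/n$. In addition, a bounded expected
number of the $n$ phrases have length of order $W_n^2$, comparable to all the
others together. For almost every source, the two scales are $n^{1/5+o(1)}$ and
$n^{6/5+o(1)}$. The long phrases cannot be avoided.

\begin{proposition}[Long phrases are necessary]
For a non-uniform DMS, consider codes whose longest phrases have length
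$L_{\max}=o(W_n^2)$. Then $\limsup_n(H-\E\{R_n\})/\Delta_n\le0$.
\end{proposition}

\begin{proof}
Fix $u$. Since $tL_{\max}\to0$, we have $\psi=(1+o(1))nt\bar L$. By Wald's
identities and the Cauchy--Schwarz inequality,
\[
n|\E\{S_Le^{-tL}\}|=n|\E\{S_L(1-e^{-tL})\}|
\le nt\sqrt{\sigma^2\bar L\cdot L_{\max}\bar L}=o(W_n)\,\psi .
\]
With \eqref{eq:layers}, this gives $\limsup_nf_n(u)\le0$. The claim follows from
Lemma~\ref{lem:envelope}, the reverse Fatou lemma and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For a non-uniform DMS, the entropy is not the fundamental limit of the expected
compression ratio over $n$ phrases. Theorem~\ref{thm:main} identifies the
leading correction in terms of the trade-off between redundancy and phrase
length, and its proof shows how to turn a code that is good for that trade-off
into one that is good for a prescribed $n$. The correction is of order
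$n^{-1/2}$ for dyadic sources, and it is $n^{-3/5+o(1)}$ for almost all sources.

Some points remain open. We have no closed form for $K$, only the bounds of
Proposition~\ref{prop:F}, whose ratio is below $1.18$. We do not know whether
the logarithmic factor in Theorem~\ref{thm:rates}(d) can be removed. Markov
sources, for which \cite{merhav} gives a matrix version of \eqref{eq:integral},
are not treated here.

\section*{Appendix A: Two facts on Brownian approximation}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of \eqref{eq:clock}]
The term $k=0$ vanishes. For $2^j\le k<2^{j+1}$,
\[
|e^{-tT_k}-e^{-tk}|\le t\,|T_k-k|\,\bigl(e^{-tT_{2^j}}+e^{-t2^j}\bigr).
\]
By Doob's inequality, the maxima of $|S'_k|$ and of $|T_k-k|$ over
$k<2^{j+1}$ have $L^4$ norm at most $C2^{j/2}$. For $t\le1$, concavity gives
$1-\E\{e^{-2tT_1}\}\ge ct$, so $e^{-tT_{2^j}}$ has $L^2$ norm at most
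$e^{-ct2^j}$. By H\"older's inequality, the left-hand side of \eqref{eq:clock}
is at most
\[
C\sqrt t\,\sum_{j\ge0}\bigl(1+\sqrt{t2^j}\bigr)\sqrt{t2^j}\,e^{-ct2^j}\le C\sqrt t .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:realize}]
Start from a rule with $J(a',x)>F(a',x)-\eta$, and keep $\lambda$ fixed. If
$(\tau,B_\tau)$ is approximated in distribution while $\E\{\tau\}$ stays
bounded, then $\Psi$ and $\beta$ converge pointwise, and so $J$ converges. Each
of the following changes therefore has an arbitrarily small effect on $J$.

First, round $\tau$ up to a multiple of a small $h$, and cap it at a large
multiple of $h$. The Brownian bridges between the grid points are independent
of the walk $(B_{jh})_{j\ge0}$, so they can be counted as part of the
randomization. Thus $\tau/h$ is a bounded randomized stopping time of that walk.

Second, delay the rule by one step and generate its randomness from the first
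increment. This adds $h$ to $\tau$ and a term of variance $h$ to $B_\tau$. Now
\[
\tau=h\min\{j\ge1:(B_h,\dots,B_{jh})\in A_j\}
\]
for Borel sets $A_j\subset\mathbb R^j$, $1\le j\le r$, with $A_r=\mathbb R^r$.

Third, replace each $A_j$, $j<r$, by a finite union of boxes. This can be done
so that $\tau$ changes only on an event of arbitrarily small probability.

Let $k=\lceil hW^2\rceil$, and let $N_n$ be $k$ times the first $j$ with
$(S_k,\dots,S_{jk})/(\sigma W)\in A_j$. The boundaries of the sets $A_j$ have
measure zero, so \eqref{eq:realize} follows from the central limit theorem and
the continuous mapping theorem.
\end{proof}

\section*{Appendix B: Proof of the rounding lemma}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Part (i)}

It suffices to construct, for every small $\epsilon>0$, a code with
$\bar L\le C/\epsilon$ and $d\le C\epsilon^2$. Until the last step, dictionaries
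may be countable, and the integer lengths need not satisfy Kraft's inequality.

For $z\in I\dfn[0,\epsilon)$, end the phrase at the first $k\ge1$ for which the
fractional part $z'$ of $z+\imath(X^k)$ lies in $I$. Assign it the length
$\lfloor z+\imath(X^k)\rfloor$. Then $\delta=z-z'$, so $|\delta|\le\epsilon$.
The map
\[
(z,x_1x_2\cdots)\mapsto(z+\imath(x_1)\bmod1,\ x_2x_3\cdots)
\]
preserves the product of Lebesgue measure and the law of the source, and the
phrase length is the return time to $\{z\in I\}$. For a probability-preserving
map, the return time to a set of measure $\epsilon$ has conditional mean at
most $1/\epsilon$ (Kac's lemma \cite{kac}), and the first-return map preserves
the conditional measure. So, if $z$ is uniform on $I$, then
$\E\{L\}\le1/\epsilon$, $z'$ is uniform on $I$, and $\E\{\delta\}=0$.

Let $(e_z,D_z)$ be the mean of $(\delta,L)$ for a given $z$. The average of
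these points of the plane is a convex combination of finitely many of them. In
the resulting polygon, the lowest point with first coordinate zero lies on an
edge. Dividing by the larger of its two weights, we obtain two dictionaries and
a number $\theta\in[0,1]$ with
\begin{equation}
\label{eq:mix}
e_1+\theta e_2=0,\qquad D_1+\theta D_2\le2/\epsilon .
\end{equation}

Let $y_1$ be a most likely phrase of the first dictionary, and let
$p=P(y_1)\le p_{\max}$. Read phrases of the first dictionary until one differs
from $y_1$. The mean number read is $A=1/(1-p)$, and the outcomes are the
strings $y_1^jy$ with $j\ge0$ and $y\ne y_1$. Every number in $[0,1]$ is the
probability of some set of outcomes. Indeed, the outcomes with a given $j$ have
total probability $p^j-p^{j+1}$, and each has probability at most $p^{j+1}$. By
taking them one at a time, we can reduce any remainder in $[0,p^j]$ to one in
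$[0,p^{j+1}]$.

We can therefore append either $\lfloor A\theta\rfloor$ or
$\lfloor A\theta\rfloor+1$ phrases of the second dictionary, depending on the
outcome, so that their mean number is $A\theta$. Regard the whole string as one
phrase, whose codeword length is the sum of those of its pieces. By
\eqref{eq:mix} and Wald's identity, it has $\E\{\delta\}=0$ and
$\bar L\le2A/\epsilon$. Also, $|\delta|/\epsilon$ is at most the number of
pieces, which has a geometric tail uniformly in $\epsilon$. Hence, for small
$\epsilon$ and a constant $C_1$,
\[
\E\{2^{-\delta}\}\le1+C_1\epsilon^2,\qquad\Pr\{\delta>1\}\le C_1\epsilon^2 .
\]
Take a set of outcomes of probability $5C_1\epsilon^2$. The phrases that extend
them have Kraft mass at least $2C_1\epsilon^2$. Adding one bit to their lengths
restores Kraft's inequality and gives $d=5C_1\epsilon^2$. Finally, truncate at a
depth $m$ with $\pi_m\le\epsilon^2$ and apply Lemma~\ref{lem:trunc}(a).\qed

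\subsection*{Part (ii)}

Let $\|y\|$ be the distance from $y$ to the nearest integer. As in
\cite{khodak}, Kraft's inequality gives
\begin{equation}
\label{eq:khodak}
d\ln2\ge\E\{\delta\ln2-1+2^{-\delta}\}\ge c\,\E\{\min(\delta^2,1)\}
\ge c\,\E\{\|\imath(Y)\|^2\}.
\end{equation}
Suppose that some sequence of codes has $\bar L\le D$ and $d\to0$. Along a
subsequence, the status of each string (leaf, internal node, or neither) is
eventually constant. The limiting tree defines a stopping time $L\ge1$, with
$\E\{L\}\le D$ by Fatou's lemma. By \eqref{eq:khodak}, $\imath(X^L)$ is a.s.\ an
integer.

Let $\chi:\mathbb R\to\mathbb Q$ be any $\mathbb Q$-linear map with $\chi(1)=0$.
The random walk with steps $\chi(\imath(X_k))$ vanishes at time $L$. By Wald's
two identities, its steps have mean zero and variance zero. Since $\chi$ is
arbitrary, every $\imath(x)$ is rational. Thus $P(x)=2^{k_x}2^{j_x/r}$ with
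integers $k_x$ and $0\le j_x<r$. The numbers $2^{j/r}$, $0\le j<r$, are linearly
independent over $\mathbb Q$, and the coefficients $2^{k_x}$ are positive. So
$\sum_xP(x)=1$ forces every $j_x$ to vanish, and the source is dyadic.\qed

\subsection*{Part (iii)}

It suffices to consider sources in a compact subset $\mathcal P_0$ of the open
simplex. Here constants depend on $\mathcal P_0$ only. For a large constant
$k_0$, put
\[
\Theta(D,\epsilon)\dfn\sum_{k_0\le k\le2D}\Pr\{\|\imath(X^k)\|\le\epsilon\}.
\]
For almost every $P$, no nonempty string has an integer value of $\imath$. So,
for small $\epsilon$, no nonempty string shorter than $k_0$ has
$\|\imath\|\le\epsilon$. A code with $\bar L\le D$ has $\Pr\{L\le2D\}\ge1/2$.
For such $P$ and $\epsilon$, \eqref{eq:khodak} therefore shows that
\begin{equation}
\label{eq:implies}
\Theta(D,\epsilon)\le\tfrac14\quad\Longrightarrow\quad d^*(D)\ge c\epsilon^2 .
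\end{equation}
We prove below that
\begin{equation}
\label{eq:average}
\int_{\mathcal P_0}\Theta(D,\epsilon)\,\dif P\le C(\epsilon D+D^{-1/6})
\qquad(D\ge4,\ \epsilon\le1/D).
\end{equation}
Granting this, let $D=2^i$. With $\epsilon=2^{-i}i^{-1-\gamma/3}$, the bounds
\eqref{eq:average} are summable, so $\Theta\to0$ almost everywhere. The second
claim of (iii) follows from \eqref{eq:implies} and the monotonicity of $d^*$.
With $\epsilon=\eta2^{-i}$, Fatou's lemma shows that $\liminf_i\Theta<1/4$
outside a set of measure at most $C\eta$. Letting $\eta\to0$ proves the first
claim.

\paragraph{Proof of \eqref{eq:average}.}
Draw $P$ uniformly from the simplex, which has dimension $\nu=\alpha-1$, and
then draw $X^k$ from $P$. If $\hat P$ is the type of $X^k$, then
\[
\imath(X^k)=kH(\hat P)+Z,\qquad Z\dfn k\,\mathrm{KL}(\hat P\|P),
\]
where the entropy and the divergence are in bits. Given $\hat P$, the density
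of $P$ is proportional to $2^{-Z}$. Let $v(y)$ be the volume of
$\{P:Z\le y\}$. Since $Z$ is convex in $P$ and vanishes only at $\hat P$,
dilation about $\hat P$ shows that $v(y)/y^\nu$ is nonincreasing. So $v$ is
locally Lipschitz on $(0,\infty)$, with $v'(y)\le\nu v(y)/y$. The normalizing
constant of the density of $P$ is at least $v(1)/2$. Hence $Z$ has a conditional
density bounded by
\begin{equation}
\label{eq:density}
2\nu\,2^{-y}\,\frac{v(y)}{y\,v(1)} .
\end{equation}
For $y\ge1$ this is at most $Cy^{\nu-1}2^{-y}$. Thus
$\Pr\{Z\ge1,\ \|\imath(X^k)\|\le\epsilon\}\le C\epsilon$.

If $Z<1$, $P\in\mathcal P_0$ and $k\ge k_0$, then Pinsker's inequality puts
$\hat P$ in a fixed compact convex subset $\mathcal P_1$ of the open simplex.
For such types, Pinsker's inequality gives $v(y)\le C(y/k)^{\nu/2}$, and the
$\chi^2$ upper bound on the divergence gives $v(1)\ge ck^{-\nu/2}$. So
\eqref{eq:density} is at most $Cy^{\nu/2-1}$ on $(0,1)$. If $\alpha\ge3$, this is
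bounded, each $k$ contributes at most $C\epsilon$, and \eqref{eq:average}
follows.

Let $\alpha=2$. We view $\mathcal P_1$ as an interval and write $h_2$ for the
binary entropy function. Each type $j/k$ has probability $1/(k+1)$. The event
$\{Z<1,\ \|\imath(X^k)\|\le\epsilon\}$ confines $Z$ to at most two intervals of
length at most $2\epsilon$, on which $Z\ge\|kh_2(j/k)\|-\epsilon$. Given a type
in $\mathcal P_1$, its probability is therefore at most
\begin{equation}
\label{eq:binary}
C\epsilon\,\bigl[\max\{\epsilon,\|kh_2(j/k)\|\}\bigr]^{-1/2}.
\end{equation}
We use the following theorem of Vaughan and Velani \cite[Theorem~1]{vv}. If
$f''$ is continuous and bounded away from zero on a compact interval, then the
number $\mathcal N(Q,s)$ of integer pairs $(j,k)$ with $1\le k\le Q$, $j/k$ in
the interval and $\|kf(j/k)\|<s$ is $O(sQ^2+s^{-1/2}Q)$, for $Q\ge1$ and
$0<s<1/2$. This applies to $f=h_2$ on $\mathcal P_1$. Using monotonicity in $s$
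when $s<Q^{-2/3}$, and the trivial bound when $s\ge1/2$, we get
$\mathcal N(Q,s)\le C(sQ^2+Q^{4/3})$ for all $s>0$. By \eqref{eq:binary}, the
range $Q/2<k\le Q$ contributes at most
\[
\frac{C\epsilon}{Q}\sum_{\substack{s=\epsilon,2\epsilon,4\epsilon,\dots\\ s\le1}}
s^{-1/2}\mathcal N(Q,2s)\le C\bigl(\epsilon Q+\epsilon^{1/2}Q^{1/3}\bigr).
\]
Summing over the powers of two $Q\le4D$, and using $\epsilon\le1/D$, gives
\eqref{eq:average}.\qed

\end{document}
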